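# Robust PCA and Lipschitz spectral filters in a Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation in operator norm of $f(G)$, where $G$ is the Gram operator of a random vector with bounded kurtosis in a separable Hilbert space and $f$ is a Lipschitz function. Giulini introduced such filters as a gap-free substitute for the projection on the principal components, with an error bound of order $n^{-1/4}$ in general. Later results on covariance estimation, combined with operator inequalities, give $n^{-1/2}\log n$.

We determine the minimax rate up to numerical constants, jointly in the sample size, the effective dimension, the kurtosis, the confidence level and the proportion of corrupted data. One estimator reaches it for all filters at once. The dimension term carries no logarithm. The confidence and corruption term is governed by the operator modulus of continuity of $f$ at $G$, and this cannot be avoided. In particular $f(G)$, unlike $G$, does not always admit a sub-Gaussian estimator.

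The proof rests on a multiscale perturbation inequality, whose ingredients are given in the appendix.

**MSC 2020 subject classifications:** 62G35, 62H25, 62C20, 47A55.
**Keywords and phrases:** Principal Component Analysis, robust estimation, minimax rates, operator Lipschitz functions, Schur multipliers.

## Contents

1. Introduction
2. A multiscale perturbation bound for nonnegative self-adjoint operators
3. Statistical study of spectral filters

Appendix A: Divided differences on a finite spectrum
Appendix B: Trimmed quadratic forms
References

## 1. Introduction

Principal Component Analysis (PCA) describes a random vector $X$ in a real separable Hilbert space $\mathcal H$ through the leading eigenvectors of its covariance operator, or of its Gram operator
$$G=\mathbb E\big(\langle\,\cdot\,,X\rangle X\big).$$
The projector on these eigenvectors is unstable in the absence of a spectral gap. Giulini [9] proposed to replace it with $f(G)$ for a Lipschitz function $f$, typically the ramp
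$$f_{a,b}(t)=\max\Big\{0,\min\Big\{1,\frac{t-b}{a-b}\Big\}\Big\},\qquad 0\le b<a.$$

Put $r=\mathbf{Tr}(G)/\|G\|_\infty$, where $\|\cdot\|_\infty$ is the operator norm, and fix for the moment the kurtosis and the confidence level. Corollary 3.1 of [9] provides an estimator $\widehat G$, based on $n$ observations, for which $\|f(\widehat G)-f(G)\|_\infty$ is at most of order $L\|G\|_\infty r^{3/4}n^{-1/4}$ for all $L$-Lipschitz functions. It is also observed in [9] that Minsker's estimator [17] gives $L\|G\|_\infty r\,n^{-1/2}$.

The best general bound that we know of combines two lines of work. Catoni and Giulini [4], Abdalla and Zhivotovskiy [1] and Oliveira and Rico [18] estimate $G$ at the Gaussian rate $\|G\|_\infty\sqrt{r/n}$, in the last two papers from corrupted samples. Aleksandrov and Peller [2] show that applying a Lipschitz function costs at most a logarithm. Together these results give
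$$L\|G\|_\infty\sqrt{r/n}\,\log(n/r).\tag{1.1}$$
The logarithm can be replaced with the metric entropy of the spectrum, or with an iterated logarithm for the ramp [2]. It cannot be removed by an argument that uses only $\|\widehat G-G\|_\infty$, because even $t\mapsto|t|$ is not operator Lipschitz (Kato [12]).

Two other works are close to our subject. For Gaussian data, Koltchinskii [14] studies $f(G)$ under Besov conditions that make $f$ operator Lipschitz. For heavy-tailed data, Ostrovskii and Rudi [19] estimate $G+a$ in relative error, with a bound that involves the logarithm of the ambient dimension and the effective dimension
$$d_a(G)=\mathbf{Tr}\big(G(G+a)^{-1}\big).$$
The recent papers [6, 13] on spectral filters concern the prediction risk in regression, which is a different loss.

We obtain three improvements. First, we remove the logarithm from (1.1), for all Lipschitz functions simultaneously. Second, for filters that are constant above a level $a$, such as $f_{a,b}$, the same bound holds with $\|G\|_\infty$ and $r$ replaced with $a$ and $d_a(G)$. Third, we find the exact dependence on the confidence level and on the corruption. Here a logarithm does appear. We prove that it is necessary under a kurtosis assumption, whereas it is absent for uncorrupted Gaussian data.

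The idea is that a statistical error is much smaller than its operator norm on spectral subspaces carrying a small share of the trace. We build an estimator with this property at all scales, without knowing the spectral subspaces. The contributions of the scales then form a convergent series. As in [1, 18], the estimator is not claimed to be computationally efficient.

Section 2 contains the perturbation inequality. Section 3 contains the main result, Proposition 3.1, and the matching lower bounds. The letters $C$ and $c$ denote positive numerical constants whose values may change from line to line.

## 2. A multiscale perturbation bound for nonnegative self-adjoint operators

Fix $a>0$ and put $h(t)=t/(t+a)$ and $\theta=3/4$. Let $\mathcal F_a$ be the set of $1$-Lipschitz functions $f:\mathbb R_+\to\mathbb R$ that are constant on $[a,\infty[$. It contains $\bar f_{a,b}=b+(a-b)f_{a,b}$. For a bounded nonnegative self-adjoint operator $A$ and $0\le\beta\le1$, define
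$$\|u\|_A^2=\langle u,(A+a)u\rangle,\qquad \omega_f(A,\beta)=\sup\big\{\|f(A')-f(A)\|_\infty:\ (1-\beta)A\le A'\le(1+\beta)A\big\}.$$

Let $w$ be a nonnegative measure of mass at most one on a finite set $\Lambda\subset\mathbb R$. We say that $S\subset\Lambda$ has *order $k$ for $w$* if $w(S)\le\theta^k$ and $S$ is the intersection of $\Lambda$ with a union of at most $k+1$ intervals.

**Proposition 2.1.** *Let $A,B$ be bounded nonnegative self-adjoint operators and let $0<\epsilon\le1/2$. Let $w$ be a measure as above on $\Lambda=\epsilon\mathbb Z\cap[0,1]$, and put*
$$P_x=\mathbf 1_{[x,x+\epsilon[}\big(h(A)\big),\qquad P_S=\sum_{x\in S}P_x.$$
*Assume that $|\langle u,(B-A)u\rangle|\le\epsilon\|u\|_A^2$ for all $u\in\mathcal H$. Assume also that there are $\beta,e_1,e_2,\ldots\ge0$ such that, for every $k\ge1$ and every $S$ of order $k$,*
$$|\langle u,(B-A)u\rangle|\le\beta\langle u,Au\rangle+e_k\|u\|_A^2,\qquad u\in\mathbf{Im}(P_S).\tag{2.1}$$
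*Then, for any $f\in\mathcal F_a$ and any $\lambda\ge\max\{1,2\beta\}$,*
$$\|f(B)-f(A)\|_\infty\le Ca\Big(\lambda\epsilon+\sum_{k\ge1}e_k\Big)+\lambda\,\omega_f(A,2\beta/\lambda).$$

*Proof.* By scaling, take $a=1$. Put
$$H=h(A),\qquad J=(A+1)^{-1/2},\qquad E=J(B-A)J,\qquad E_S=P_SEP_S.$$
Then $\|E\|_\infty\le\epsilon$, and (2.1) reads
$$|\langle v,Ev\rangle|\le\beta\langle v,Hv\rangle+e_k\|v\|^2,\qquad v\in\mathbf{Im}(P_S).\tag{2.2}$$
Introduce
$$D=\sum_{x\in\Lambda}xP_x,\qquad M_g(U)=\sum_{x\ne y}\frac{g(x)-g(y)}{x-y}P_xUP_y,\qquad N(U)=\sup_{g}\|M_g(U)\|_\infty,\tag{2.3}$$
where the supremum is over real $1$-Lipschitz functions.

We first show that $E$ is close, for the seminorm $N$, to the set
$$\mathcal K=\{F=F^*:\ \|F\|_\infty\le\epsilon,\ -2\beta H\le F\le2\beta H\}.$$
Let $\rho(S)=\inf_{F\in\mathcal K}N(E_S-F)$. It vanishes when $|S|\le1$ or $E_S\in\mathcal K$. For a compact interval $I$, let $2I$ be the interval with the same center and twice the length. We claim that
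$$\rho(S)\le C_1\|E_S\|_\infty+\max\{\rho(S\cap2I),\rho(S\setminus I)\}.\tag{2.4}$$

Indeed, let $\phi=\phi(D)$ and $\psi=\psi(D)$ be given by Lemma A.2. They commute with $H$ and satisfy $\phi^2+\psi^2=1$. Hence
$$\|\phi U_1\phi+\psi U_2\psi\|_\infty\le\max\{\|U_1\|_\infty,\|U_2\|_\infty\},$$
and $\phi F_1\phi+\psi F_2\psi\in\mathcal K$ whenever $F_1,F_2\in\mathcal K$. The displayed inequality also holds for $N$, because $M_g$ commutes with multiplication by functions of $D$. Finally,
$$\phi E_S\phi=\phi E_{S\cap2I}\phi,\qquad\psi E_S\psi=\psi E_{S\setminus I}\psi,$$
so that Lemma A.2 gives (2.4).

We now prove, by induction on $|S|$, that any $S$ of order $k\ge0$ satisfies
$$\rho(S)\le2C_1\Big(\|E_S\|_\infty+5\sum_{j>k}e_j\Big).\tag{2.5}$$
Assume that $|S|\ge2$ and apply (2.4) with the interval of Lemma A.3. Each of the two resulting sets $S'$ is a proper subset of $S$, and has at most one point or has order $k+1$. Only the second case needs attention.

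If $\beta>0$, put $t=e_{k+1}/\beta$ and apply (2.4) to $S'$ with $I=[-t,t]$. On the range of $P_{S'\setminus I}$ we have $H\ge t$, so (2.2) shows that $E_{S'\setminus I}\in\mathcal K$. The other set, $S''=S'\cap2I$, has order $k+1$. If it has at least two points, then $\epsilon\le2t$, so that $H\le4t$ on the range of $P_{S''}$ and $\|E_{S''}\|_\infty\le5e_{k+1}$. If $\beta=0$, this last inequality holds with $S''=S'$. In both cases the induction hypothesis gives
$$\rho(S')\le C_1\|E_S\|_\infty+\rho(S'')\le C_1\|E_S\|_\infty+10C_1\sum_{j>k}e_j,$$
which proves (2.5). As $\Lambda$ has order $0$, there is $F\in\mathcal K$ such that
$$N(E-F)\le C\Big(\epsilon+\sum_{k\ge1}e_k\Big).\tag{2.6}$$

It remains to linearize. Write $f=\tilde f\circ h$, where $\tilde f$ is $4$-Lipschitz on $\mathbb R$ and constant on $]-\infty,0]$ and on $[1/2,\infty[$. Let $g$ be the function associated with $\tilde f$ in Lemma A.1. Consider a self-adjoint $U$ such that $\|U\|_\infty\le\epsilon$ and $A_U=A+J^{-1}UJ^{-1}\ge0$. Since $h(A_U)=1-J(1+U)^{-1}J$,
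$$h(A_U)-H=JUJ-V,\qquad V=JU^2(1+U)^{-1}J,\qquad\|V\|_\infty\le2\epsilon^2.$$
Bounding each block of $M_g(V)$ separately gives $\|M_g(V)\|_\infty\le4|\Lambda|\,\|V\|_\infty\le16\epsilon$. Both $H$ and $h(A_U)$ are within $3\epsilon$ of $D$, so two applications of Lemma A.1 yield
$$\|f(A_U)-f(A)-JM_g(U)J\|_\infty\le C\epsilon.$$
With $U=F/\lambda$, this shows that
$$\|JM_g(F)J\|_\infty\le\lambda\,\omega_f(A,2\beta/\lambda)+C\lambda\epsilon.$$
With $U=E$, it shows that
$$\|f(B)-f(A)\|_\infty\le C\epsilon+4N(E-F)+\|JM_g(F)J\|_\infty.$$
We conclude by (2.6). □

To bound the modulus $\omega_f$, we use two results of Aleksandrov and Peller [2, Section 1] on bounded self-adjoint operators $U,V$. If their spectra lie in $[0,1]$, if $\|U-V\|_\infty\le t\le1$ and if $g$ is $L$-Lipschitz, then
$$\|g(U)-g(V)\|_\infty\le CLt\big(1+\log(1/t)\big).\tag{2.7}$$
Without restriction on the spectra,
$$\big\||U|-|V|\big\|_\infty\le C\|U-V\|_\infty\log\Big(2+\log\frac{\|U\|_\infty+\|V\|_\infty}{\|U-V\|_\infty}\Big).\tag{2.8}$$

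**Proposition 2.2.** *Let $A$ be nonnegative and of trace class, and put $d=d_a(A)$. For $0<\beta\le1/2$, $f\in\mathcal F_a$ and $0\le b<a$,*
$$\omega_f(A,\beta)\le Ca\beta\log\big(2+\min\{d,1/\beta\}\big),$$
$$\omega_{\bar f_{a,b}}(A,\beta)\le Ca\beta\log\big(2+\min\{d,\log(1/\beta)\}\big).$$

*Proof.* Take $a=1$ and $A\ne0$, and let $(1-\beta)A\le B\le(1+\beta)A$. Choose $\epsilon=\beta$ and $w(x)=\mathbf{Tr}(h(A)P_x)/d$. If $S$ has order $k$, then $\|h(A)P_S\|_\infty\le\min\{1,d\theta^k\}$. Thus (2.1) holds without its first term, with $e_k=\beta\min\{1,d\theta^k\}$. Proposition 2.1 gives the bound $C\beta\log(2+d)$.

Since $\|h(B)-h(A)\|_\infty\le2\beta$, inequality (2.7) applied to $\tilde f$ gives the bound $C\beta\log(2+1/\beta)$. For the ramp, write $\bar f_{1,b}=h^{-1}\circ\gamma\circ h$, where
$$\gamma(y)=\tfrac12\big(h(b)+\tfrac12+|y-h(b)|-|y-\tfrac12|\big)\in[0,\tfrac12].$$
By the resolvent identity, $h^{-1}(y)=(1-y)^{-1}-1$ is operator Lipschitz on $[0,1/2]$ with constant $4$. Inequality (2.8) then gives the bound $C\beta\log(2+\log(1/\beta))$. □

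## 3. Statistical study of spectral filters

Assume that $\mathbb E(\|X\|^2)<\infty$ and that, for a known constant $\kappa\ge1$,
$$\mathbb E\big(\langle u,X\rangle^4\big)\le\kappa\,\langle u,Gu\rangle^2,\qquad u\in\mathcal H.\tag{3.1}$$
Let $X_1,\dots,X_n$ be independent copies of $X$. We observe random vectors $Y_1,\dots,Y_n$ such that $Y_i\ne X_i$ for at most $\eta n$ indices, and that are otherwise arbitrary. The setting of [9] corresponds to $\eta=0$. For $0<\delta<1/8$, put
$$\alpha=\eta+\frac{\log(1/\delta)}n,\qquad\sigma=\sqrt{\kappa\alpha},$$
and assume throughout that $\sigma\le1$.

**Proposition 3.1** (Main result)**.** *For any $a>0$ there is an estimator $\widehat G\ge0$, depending only on the observations and on $a,\kappa,\eta,\delta$, such that, with probability at least $1-\delta$, for all $f\in\mathcal F_a$,*
$$\|f(\widehat G)-f(G)\|_\infty\le C\bigg(a\sqrt{\frac{\kappa\,d_a(G)}n}+a\sigma+\omega_f\Big(G,\frac\sigma{32}\Big)\bigg).$$

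*Proof.* Take $a=1$. Let $q_m$ be the trimmed quadratic form of Appendix B, and let $C_0\ge1$ be the constant of Lemma B.1.

*Construction.* For $d\in\{1,2,4,\dots\}$ and $k\ge0$, put
$$m_k=\lceil n\alpha+d\theta^k\rceil+5(k+1)^2,\qquad\epsilon=8C_0\sqrt{\kappa m_0/n},\qquad\Lambda=\epsilon\mathbb Z\cap[0,1].$$
Let $\mathcal D$ be the finite set of those $d$ for which $\epsilon\le1/2$. For a nonnegative trace class operator $A$ with $d_1(A)\le d$, define
$$K_x(A)=(A+1)^{-1}\Big(1+\frac{(h(A)-x)^2}{\epsilon^2}\Big)^{-1},\qquad K_S(A)=\sum_{x\in S}K_x(A),\qquad w_A(x)=\frac{\mathbf{Tr}(AK_x(A))}{10d}.$$
Since $\sum_{j\in\mathbb Z}(1+(t-j)^2)^{-1}\le1+\pi$ for all $t$, the measure $w_A$ has mass at most $1/2$ on $\Lambda$.

For $d\in\mathcal D$, let $\mathcal C_d$ be the set of such operators $A$ that satisfy, for all $u\in\mathcal H$,
$$|q_{m_0}(u)-\langle u,Au\rangle|\le\frac\epsilon4\|u\|_A^2\tag{3.2}$$
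and, for all $k\ge1$ and all nonempty $S$ of order $k$ for $w_A$,
$$|q_{m_k}(u)-\langle u,Au\rangle|\le C_0\sqrt{\frac{\kappa m_k}n}\Big(\langle u,Au\rangle+\frac{20d\theta^k}{m_k}\langle u,K_S(A)^{-1}u\rangle\Big).\tag{3.3}$$

We select $d$ by Lepski's method. Let $\widehat d$ be the smallest $d\in\mathcal D$ for which $\bigcap_{d'\in\mathcal D,\,d'\ge d}\mathcal C_{d'}$ is nonempty, and choose $\widehat G$ in this intersection. If there is no such $d$, put $\widehat G=0$. The constraints are Borel in the sample and in $A$ for the trace norm, so the Jankov–von Neumann theorem provides a universally measurable choice.

Let $d_*$ be the smallest power of two not less than $\max\{1,d_1(G)\}$. As $n\alpha\ge2$, the corresponding $\epsilon$ is at most $C(\sqrt{\kappa d_1(G)/n}+\sigma)$. If $d_*\notin\mathcal D$, the result follows from the trivial bound $\|f(\widehat G)-f(G)\|_\infty\le1$. We therefore assume that $d_*\in\mathcal D$.

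*The regions contain $G$.* Fix $d\in\mathcal D$ with $d\ge d_*$. Lemma B.1 with $K=(G+1)^{-1}$ gives (3.2) for $A=G$, outside an event of probability $4e^{-m_0}$.

For $k\ge1$, apply Lemma B.1 with $m=m_k$ and $K=K_{S'}(G)$, for each nonempty $S'$ in the deterministic family that Lemma A.4 associates with $w_G$. We have $\mathbf{Tr}(GK_{S'}(G))\le20d\theta^k$, and $K_{S'}(G)^{-1}\le K_S(G)^{-1}$ when $S\subset S'$. This gives (3.3) for $A=G$.

Since $\sum_de^{-d\theta^k}\le\sum_d(ed\theta^k)^{-1}\le\theta^{-k}$, the total probability of failure is at most
$$\sum_d\sum_{k\ge0}4e^{3(k+1)^2-m_k}\le4\delta\sum_{k\ge0}\theta^{-k}e^{-2(k+1)^2}<\delta.$$
Outside this event $\widehat d\le d_*$, so both $G$ and $A=\widehat G$ belong to $\mathcal C_{d_*}$. The rest of the argument is deterministic, with $d=d_*$.

*Localization.* Put $\Delta=A-G$. Using (3.2) for both operators gives
$$|\langle u,\Delta u\rangle|\le\frac\epsilon2\|u\|_G^2+\frac\epsilon4|\langle u,\Delta u\rangle|,$$
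and hence
$$|\langle u,\Delta u\rangle|\le\epsilon\|u\|_G^2,\qquad\tfrac12(G+1)\le A+1\le\tfrac32(G+1).\tag{3.4}$$
Let $P_x=\mathbf 1_{[x,x+\epsilon[}(h(G))$ and $w=w_A+w_G$. Let $S\neq\emptyset$ have order $k\ge1$ for $w$, and therefore for both $w_A$ and $w_G$. Take $u\in\mathbf{Im}(P_S)$ with $\|u\|_G=1$, and put $u_x=P_xu$. By (3.4),
$$\begin{aligned}\|(h(A)-x)u_x\|_A&=\big\|(A+1)^{-1/2}\big((1-x)A-x\big)u_x\big\|\\&\le\sqrt2\Big(\|(h(G)-x)u_x\|_G+\|(G+1)^{-1/2}\Delta u_x\|\Big)\le2\sqrt2\,\epsilon\|u_x\|_G.\end{aligned}$$
Consequently $\langle u_x,K_x(A)^{-1}u_x\rangle\le10\|u_x\|_G^2$. Since $\sum_x\|u_x\|_G^2=1$, the Cauchy–Schwarz inequality gives, for any $v$,
$$\langle u,v\rangle^2\le\Big(\sum_{x\in S}\langle u_x,K_x(A)^{-1}u_x\rangle\Big)\langle v,K_S(A)v\rangle\le10\langle v,K_S(A)v\rangle.$$
Taking $v=K_S(A)^{-1}u$, we obtain
$$\langle u,K_S(A)^{-1}u\rangle\le10,\qquad\langle u,Au\rangle\le\mathbf{Tr}(AK_S(A))\,\langle u,K_S(A)^{-1}u\rangle\le100d\theta^k.$$
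The same two bounds hold with $G$ in place of $A$. In particular,
$$\langle u,(A+G)u\rangle\le\min\{3,200d\theta^k\}\le25\sqrt{d\theta^k}.$$

*Conclusion.* Add the inequalities (3.3) for $A$ and $G$, and use
$$\sqrt{d\theta^k}\le\sqrt{m_k}\le\sqrt{n\alpha}+\sqrt{d\theta^k}+3(k+1).$$
This gives
$$|\langle u,\Delta u\rangle|\le C_0\sigma\langle u,(A+G)u\rangle+C(k+1)\sqrt{\kappa d\theta^k/n}.$$
As $A+G=2G+\Delta$ and $C_0\sigma\le\epsilon/8$, we deduce that
$$|\langle u,\Delta u\rangle|\le4C_0\sigma\langle u,Gu\rangle+e_k,\qquad e_k=C(k+1)\theta^{k/2}\sqrt{\kappa d/n}.$$
The sum of the $e_k$ is at most $C\epsilon$. Proposition 2.1, applied to the pair $(G,A)$ with $\beta=4C_0\sigma$ and $\lambda=256C_0$, ends the proof. □

To make the bound explicit, define
$$R_1(d)=\sqrt{\frac{\kappa d}n}+\sigma\log\big(2+\min\{d,1/\sigma\}\big),\qquad R_2(d)=\sqrt{\frac{\kappa d}n}+\sigma\log\big(2+\min\{d,\log(1/\sigma)\}\big).$$
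When $\eta=0$ and $\delta$ is fixed, both are of order $\sqrt{\kappa d/n}$ for $d\ge1$.

**Corollary 3.1.** *With probability at least $1-\delta$, for all $f\in\mathcal F_a$ and all $0\le b<a$,*
$$\|f(\widehat G)-f(G)\|_\infty\le Ca\,R_1\big(d_a(G)\big),\qquad\|f_{a,b}(\widehat G)-f_{a,b}(G)\|_\infty\le\frac{Ca}{a-b}\,R_2\big(d_a(G)\big).$$
*Moreover, there is an estimator $\widetilde G$, depending only on the observations and on $\kappa,\eta,\delta$, with the following property. If $r=\mathbf{Tr}(G)/\|G\|_\infty$ satisfies $\kappa r/n+\sigma^2\le c$, then with probability at least $1-\delta$, for all $L$ and all $L$-Lipschitz functions $f:\mathbb R_+\to\mathbb R$,*
$$\|f(\widetilde G)-f(G)\|_\infty\le CL\|G\|_\infty R_1(r).\tag{3.5}$$

*Proof.* The first part follows from Propositions 3.1 and 2.2.

For the second, take $m=\lfloor n/(36C_0^2\kappa)\rfloor$, which is at least $n\alpha+r+3$ when $c$ is small. By Lemma B.1 with $K=1$, with probability at least $1-\delta/3$,
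$$\|G\|_\infty\le\tfrac32\sup_{\|u\|=1}q_m(u)\le2\|G\|_\infty.$$
Round the middle term up to an integer power of two, denoted by $\widehat a$. It is then one of the two such powers in $[\|G\|_\infty,4\|G\|_\infty[$. Apply the first part, with $\delta/3$ in place of $\delta$, to both of these deterministic values of $a$, for which $d_a(G)\le r$.

Put $\widetilde G=\min\{\widehat G,\widehat a\}$, where $\widehat G$ is computed at level $\widehat a$. The bound for the function $t\mapsto f(\min\{t,\widehat a\})/L$ is (3.5). □

We turn to optimality. For a set $\mathcal G$ of operators, let $\mathcal R(f,\mathcal G)$ be the infimum of the numbers $\rho$ for which some estimator $\widehat F$ satisfies
$$\mathbb P\big(\|\widehat F-f(G)\|_\infty\le\rho\big)\ge1-\delta$$
for every law obeying (3.1) with $G\in\mathcal G$, and for every corruption. The estimator may depend on $f$ and $\mathcal G$, and need not be of the form $f(\widehat G)$.

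**Proposition 3.2** (Minimax rates)**.** *Assume that $\kappa\ge4$.*

1. *For any continuous $f$, any nonnegative trace class $G$ and any $G'$ with $(1-\sigma/32)G\le G'\le(1+\sigma/32)G$,*
$$\mathcal R(f,\{G,G'\})\ge\tfrac12\|f(G')-f(G)\|_\infty.$$
*The supremum of the right-hand side over $G'$ is $\frac12\omega_f(G,\sigma/32)$.*
2. *Let $1\le d\le\min\{n/\kappa,\dim\mathcal H\}$, $\mathcal G_d=\{G:d_a(G)\le d\}$ and $0\le b\le a/2$. Then*
$$ca\,R_1(d)\le\sup_{f\in\mathcal F_a}\mathcal R(f,\mathcal G_d)\le Ca\,R_1(d),\qquad cR_2(d)\le\mathcal R(f_{a,b},\mathcal G_d)\le CR_2(d).$$

*Proof.* For the first part, we hide the difference between $G$ and $G'$ in a rare event, in the manner of [5, 8]. Put $\beta=\sigma/32$ and $p=\alpha/4\le1/16$. For $\Gamma\in\{G,G'\}$, the Gaussian mixture
$$(1-p)\,\mathcal N\Big(0,\frac{(1-\beta)G}{1-p}\Big)+p\,\mathcal N\Big(0,\frac{\Gamma-(1-\beta)G}p\Big)$$
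has Gram operator $\Gamma$. Its kurtosis is at most
$$\frac3{1-p}+\frac{12\beta^2}{(1-\beta)^2p}\le3.2+\frac{13\kappa}{256}\le\kappa.$$

Couple the two samples so that they agree whenever the first component is drawn. If $\eta\ge\log(1/\delta)/n$, then $p\le\eta/2$, and by Markov's inequality the samples differ in at most $\eta n$ places with probability at least $1/2$. Otherwise they coincide with probability at least $(1-p)^n\ge\delta^{2/3}$. In both cases, some corruption of the first sample equals the second sample with probability greater than $2\delta$. The triangle inequality gives the first part.

In the second part only the lower bounds remain. Take $a=1$. We use $f_2=\bar f_{1,b}$ and a function $f_1$ defined on a Cantor set by
$$f_1\Big(\frac23+\sum_{j\ge1}\xi_j4^{-j}\Big)=\frac23+\sum_{j\ge1}\frac{2-(-1)^j}4\,\xi_j4^{-j},\qquad\xi_j\in\{0,1\}.$$
If the digits of two points $x,y$ of this set first differ at position $j$, then
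$$|x-y|\ge\tfrac23\,4^{-j},\qquad\frac{f_1(x)-f_1(y)}{x-y}=\frac12+\frac{(-1)^{j+1}}4\varrho\quad\text{for some }\varrho\in[\tfrac12,2].\tag{3.6}$$
Extend $f_1$ affinely on the gaps, by the identity on $[0,2/3]$ and by a constant on $[1,\infty[$. Then $f_1\in\mathcal F_1$. Both $f_1$ and $f_2$ equal the identity on $[1/2,2/3]$.

All the operators below act on a subspace of dimension at most $d$ and vanish on its orthogonal complement, so they belong to $\mathcal G_d$. The first part, applied in dimension one to $1/2$ and $(1+\beta)/2$, gives $\mathcal R(f_i,\mathcal G_d)\ge c\sigma\ge c\sqrt{\kappa/n}$. We may therefore assume that $d$ is large when treating the first term of $R_i$, and that the logarithm is large when treating the second.

*The term $\sqrt{\kappa d/n}$.* Choose at least $e^{cd}$ unit vectors $v\in\mathbb R^{\lfloor d\rfloor}$ with pairwise scalar products in $[-1/2,1/2]$. Put
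$$G_v=\tfrac12\big(1+t\langle\cdot,v\rangle v\big),\qquad t=c'\sqrt{\kappa d/n}\le1/3.$$
For $v\ne v'$ we have $\|f_i(G_v)-f_i(G_{v'})\|_\infty=\|G_v-G_{v'}\|_\infty\ge t/4$. Let $X$ be drawn from $\mathcal N(0,\kappa G_v/3)$ with probability $3/\kappa$, and be zero otherwise. It satisfies (3.1) with Gram operator $G_v$. The Kullback divergence of the law of the sample from the law corresponding to $t=0$ is
$$\frac{3n}{2\kappa}\big(t-\log(1+t)\big)\le c'^2d.$$
For $c'$ small enough, Fano's lemma gives $\mathcal R(f_i,\mathcal G_d)\ge t/8$.

*The logarithmic terms.* Let $A$ be a diagonal matrix with distinct eigenvalues $x\ge1/2$, which we use as indices. Let $E$ be symmetric with zero diagonal, and let $W$ be the antisymmetric matrix with entries $E_{xy}/(x-y)$. Assume that $\|E\|_\infty\le4$ and $\|W\|_\infty\le2/\beta$, and put $A'=e^{-tW}Ae^{tW}$ with $t=\beta/8$.

Since $AW-WA=E$, we have $\|A'-A\|_\infty\le\beta/2$, so that $(1-\beta)A\le A'\le(1+\beta)A$. Since $f(A)W-Wf(A)=M_f(E)$, in the notation (2.3) with $D=A$, Taylor's formula gives
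$$\|f(A')-f(A)\|_\infty\ge t\big(1-t\|W\|_\infty\big)\|M_f(E)\|_\infty.$$
By the first part, $\mathcal R(f,\mathcal G_d)\ge c\sigma\|M_f(E)\|_\infty$. It remains to choose $A$ and $E$.

For $f_1$, let $k$ be the largest integer with $4^k\le\min\{d,1/\beta\}$. Take as eigenvalues the $2^k$ points of the Cantor set whose digits vanish after position $k$. Put $E_{xy}=(-1)^{j+1}2^{j-k}$ when $x$ and $y$ first differ at position $j$. If $Q_j$ is the conditional expectation given the first $j$ digits, for the uniform measure, then
$$E=\sum_{j=1}^k(-1)^{j+1}(2Q_{j-1}-Q_j).$$
On the range of $Q_i-Q_{i-1}$, where $Q_{-1}=0$, the operator $2Q_{j-1}-Q_j$ equals $0$, $-1$ or $1$ according as $j<i$, $j=i$ or $j>i$. Hence $\|E\|_\infty\le2$.

Each row has $2^{k-j}$ entries for a given $j$. By (3.6), the absolute row sums of $W$ are at most $2\cdot4^k\le2/\beta$, and every row sum of $M_{f_1}(E)$ is at least $k/8$. Thus $\|M_{f_1}(E)\|_\infty\ge k/8$, as required.

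For $f_2$ we use the classical example based on Hilbert's matrix (see [12, 16]). Let $k$ be the largest integer with $2k\le d$ and $4^k\le1/\beta$. Take the eigenvalues $x_i=1-2^{-i}$ and $y_j=1+2^{-j}$ for $1\le i,j\le k$. Put $E_{x_iy_j}=E_{y_jx_i}=1/(j-i)$ for $i\ne j$, and set the other entries to zero. Then $\|E\|_\infty\le\pi$ by Hilbert's inequality, and $\|W\|_\infty\le k2^k\le1/\beta$. Testing on the indicator vectors of $\{x_i\}$ and $\{y_j\}$ gives
$$\|M_{f_2}(E)\|_\infty\ge\frac1k\sum_{i<j}\frac1{j-i}\,\frac{2^{-i}-2^{-j}}{2^{-i}+2^{-j}}\ge\frac1{3k}\sum_{l=1}^{k-1}\frac{k-l}l\ge\frac{\log k-1}3.\qquad\square$$

The next result shows that, without corruption, the logarithms are caused by the heavy tails.

**Proposition 3.3** (Gaussian data)**.** *Let $X$ be centered Gaussian and let $\overline G=\frac1n\sum_i\langle\cdot,X_i\rangle X_i$. With probability at least $1-\delta$,*
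$$\sup_{f\in\mathcal F_a}\|f(\overline G)-f(G)\|_\infty\le Ca\sqrt{\frac{d_a(G)+\log(1/\delta)}n}.$$

*Proof.* Take $a=1$ and $d=\max\{1,d_1(G)\}$. We may assume that $d+\log(1/\delta)\le cn$. Koltchinskii and Lounici [15] prove that, for $t\ge1$, the empirical covariance of $n$ independent $\mathcal N(0,\Gamma)$ vectors is within
$$C\Big(\sqrt{\|\Gamma\|_\infty\mathbf{Tr}(\Gamma)/n}+\mathbf{Tr}(\Gamma)/n+\|\Gamma\|_\infty\big(\sqrt{t/n}+t/n\big)\Big)$$
of $\Gamma$ in operator norm, with probability at least $1-e^{-t}$.

Put $Z_i=(G+1)^{-1/2}X_i$ and $E=\frac1n\sum_i\langle\cdot,Z_i\rangle Z_i-h(G)$. Take $\epsilon=C\sqrt{d/n}\le1/4$ and $w(x)=\mathbf{Tr}(h(G)P_x)/d$. Apply the above bound to the $Z_i$ with $t=5$. For $k\ge1$ and each set $S'$ of Lemma A.4, apply it to the $P_{S'}Z_i$ with $t=5(k+1)^2$. In this case $\mathbf{Tr}(\Gamma)\le2d\theta^k$ and $\|\Gamma\|_\infty\le\min\{1,\sqrt{2d\theta^k}\}$.

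On a set $\mathcal A$ of samples of probability at least $1/2$, the assumptions of Proposition 2.1 then hold for $(G,\overline G)$ with $\beta=0$ and $e_k=C(k+1)^2\sqrt{d\theta^k/n}$. The error on $\mathcal A$ is therefore at most $C\sqrt{d/n}$.

By Gaussian isoperimetry [3], with probability at least $1-\delta$ there is $(Z_i')\in\mathcal A$ such that $\sum_i\|Z_i-Z_i'\|^2\le2\log(1/\delta)$. Let $E'$ and $\overline G'$ correspond to this sample. Since $\|h(G)+E'\|_\infty\le2$, expanding the difference gives, in Hilbert–Schmidt norm,
$$\|E-E'\|_{\mathtt{HS}}\le C\sqrt{\log(1/\delta)/n}\le1/4.$$
The resolvent identity gives $\|h(\overline G)-h(\overline G')\|_{\mathtt{HS}}\le4\|E-E'\|_{\mathtt{HS}}$. An $L$-Lipschitz function is $L$-Lipschitz for the Hilbert–Schmidt norm [9, Proposition 2.2]. Hence $\|f(\overline G)-f(\overline G')\|_\infty\le16\|E-E'\|_{\mathtt{HS}}$ for all $f\in\mathcal F_1$, and the result follows. □

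Let us compare these results with the earlier ones, taking $\eta=0$ and $\kappa\ge4$ fixed.

At a fixed confidence level, (3.5) is of order $L\|G\|_\infty\sqrt{r/n}$. This is the optimal rate for $G$ itself, and it improves on (1.1) by the factor $\log(n/r)$. The dependence on the level $a$ also matters. If the eigenvalues of $G$ are $j^{-2}$, and if $a=s^{-2}$ and $b=a/4$, then $f_{a,b}(G)$ keeps between $s$ and $2s$ components. Corollary 3.1 bounds the error by a multiple of $\sqrt{s/n}$, whereas $L\|G\|_\infty\sqrt{r/n}$ is of order $s^2/\sqrt n$.

At high confidence, take $\log(1/\delta)=d$ and $n\ge\kappa d^2$. The minimax error for $f_1(G)$ under (3.1) is then of order $\sqrt{d/n}\,\log d$, while for Gaussian data it is at most of order $\sqrt{d/n}$. The sub-Gaussian guarantees of [1, 4, 18] for $G$ therefore have no counterpart for general Lipschitz filters, whatever the estimator.

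Finally, the covariance operator can be handled by pairing the observations, as in [9]. It is the Gram operator of $(X_1-X_2)/\sqrt2$. If $X-\mathbb E(X)$ has kurtosis at most $\kappa$, this vector has kurtosis at most $(\kappa+3)/2$, and pairing at most doubles the proportion of corrupted data.

## Appendix A: Divided differences on a finite spectrum

Let $\Lambda\subset\mathbb R$ be finite, and let $(P_x)_{x\in\Lambda}$ be orthogonal projectors that sum to the identity. We use the notation (2.3) and complexify $\mathcal H$ when needed. The first lemma relies on a resolvent formula of Helffer–Sjöstrand type [11].

**Lemma A.1.** *Let $\epsilon>0$, and let $f:\mathbb R\to\mathbb R$ be $L$-Lipschitz with $f'$ compactly supported. There is an $L$-Lipschitz function $g$ such that, for any self-adjoint $U$ with $\|U\|_\infty\le3\epsilon$,*
$$\|f(D+U)-f(D)-M_g(U)\|_\infty\le20L\epsilon.$$

*Proof.* Put $\chi(t)=2\cdot\mathbf 1(|t|>\epsilon)-\mathbf 1(|t|>2\epsilon)$ and
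$$\varphi(x)=-\frac1{2\pi}\int\frac{\chi(t)\,dt}{(x-it)^2}=\frac1\pi\Big(\frac{2\epsilon}{x^2+\epsilon^2}-\frac{2\epsilon}{x^2+4\epsilon^2}\Big).$$
This is a probability density with second moment $2\epsilon^2$. Thus $g=f*\varphi$ is $L$-Lipschitz and $\sup|f-g|\le\sqrt2L\epsilon$. Moreover,
$$g'(x)=-\int\frac{\nu(dz)}{(x-z)^2},\qquad z=s+it,\qquad\nu(dz)=\frac{f'(s)\chi(t)}{2\pi}\,ds\,dt.$$
With $R_z=(D-z)^{-1}$ and $R_z'=(D+U-z)^{-1}$, it follows that
$$g(D+U)-g(D)=\int(R'_z-R_z)\,\nu(dz)=-\int R_zUR_z\,\nu(dz)+\int R_zUR'_zUR_z\,\nu(dz),$$
where all integrals converge absolutely.

The first term on the right equals $M_g(U)+\sum_xg'(x)P_xUP_x$, and this last sum has norm at most $3L\epsilon$. For a unit vector $u$, the spectral theorem gives $\int\|R_{s\pm it}u\|^2ds=\pi/|t|$. By the Cauchy–Schwarz inequality, the second term therefore has norm at most
$$\frac L2\|U\|_\infty^2\int\frac{\chi(t)}{t^2}\,dt=\frac{3L\|U\|_\infty^2}{2\epsilon}\le\frac{27}2L\epsilon.$$
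The result follows, since $2\sqrt2+3+27/2\le20$. □

The next lemma uses a quadratic partition of unity, as in the IMS localization formula [7].

**Lemma A.2.** *For any compact interval $I$, possibly reduced to a point, there are real functions $\phi,\psi$ on $\Lambda$ such that $\phi^2+\psi^2=1$, $\phi=0$ outside $2I$, $\psi=0$ on $I$, and*
$$N\big(U-\phi(D)U\phi(D)-\psi(D)U\psi(D)\big)\le C_1\|U\|_\infty$$
*for all bounded $U$, where $C_1$ is a numerical constant.*

*Proof.* As $\Lambda$ is finite, a point may be replaced with a short interval. As $N$ is invariant under affine changes of variable, we may take $I=[-1,1]$. Fix a smooth function $\vartheta$ equal to $\pi/2$ on $I$ and to $0$ outside $2I$, and put $\phi=\sin\vartheta$ and $\psi=\cos\vartheta$.

Define the norm of a kernel $\mu$ as the norm of the map $U\mapsto\sum_{x,y}\mu(x,y)P_xUP_y$ on bounded operators. Multiplying $\mu$ by a function of $x$ alone, or of $y$ alone, bounded by one does not increase this norm. Write $p[x,y]$ for the divided difference of a function $p$. If $p$ is smooth and compactly supported, Fourier inversion gives
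$$p[x,y]=\frac1{2\pi}\int_0^1\!\!\int\widehat{p'}(\xi)\,e^{i\tau\xi x}e^{i(1-\tau)\xi y}\,d\xi\,d\tau,$$
so the norm of this kernel is bounded in terms of $p$ only.

Let $g$ be $1$-Lipschitz. We may assume that $g(0)=0$, so that $g(x)=x\gamma(x)$ with $|\gamma|\le1$. Since
$$1-\phi(x)\phi(y)-\psi(x)\psi(y)=\phi(x)\big(\phi(x)-\phi(y)\big)+\psi(x)\big(\psi(x)-\psi(y)\big),$$
it is enough to bound the kernel $g[x,y](p(x)-p(y))$, set to zero on the diagonal, for $p=\phi$ and $p=\psi-1$. With $p_1(x)=xp(x)$, this kernel equals
$$\big(g(x)-g(y)\big)p[x,y]=\gamma(x)\big(p_1[x,y]-p(y)\big)-\gamma(y)\big(p_1[x,y]-p(x)\big).$$
Its norm is bounded by a numerical constant. □

The following is a one-dimensional form of the separator argument used in computational geometry [10].

**Lemma A.3.** *If $S$ has order $k$ for $w$ and $|S|\ge2$, there is a compact interval $I$ such that each of $S\cap2I$ and $S\setminus I$ is a proper subset of $S$, and has at most one point or has order $k+1$.*

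*Proof.* Let $I$ be a shortest closed interval with endpoints in $S$ such that $w(S\cap I)\ge w(S)/4$. Then $S\setminus I$ is a proper subset of order $k+1$. If $I$ is a point, so is $S\cap2I$. Otherwise $w(S)>0$, and $2I$ is covered by three closed intervals shorter than $I$. By minimality, $w(S\cap2I)<\frac34w(S)$, so $S\cap2I$ is also a proper subset of order $k+1$. □

**Lemma A.4.** *For $k\ge1$, there is a family of at most $e^{3(k+1)^2}$ sets $S'\subset\Lambda$, each with $w(S')\le2\theta^k$, such that every set of order $k$ is contained in one of them.*

*Proof.* Associate with the points $x\in\Lambda$, in increasing order, consecutive closed intervals $I_x\subset[0,1]$ of lengths $w(x)$. If $S$ has order $k$, then $\bigcup_{x\in S}I_x$ is a union of at most $k+1$ intervals of total length at most $\theta^k$.

Round their endpoints outwards to multiples of $4^{-k-1}$. The resulting set $T$ has length at most $\theta^k+2(k+1)4^{-k-1}\le2\theta^k$. Take $S'=\{x:I_x\subset T\}$. There are at most $16^{k+1}$ intervals with endpoints on the grid, and hence at most $16^{(k+1)^2}\le e^{3(k+1)^2}$ nonempty sets $T$. □

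## Appendix B: Trimmed quadratic forms

Let $\ell$ be a numerical integer, fixed in the proof below. For an integer $m\ge1$, define $q_m(u)$ as $1/n$ times the sum of the numbers $\langle u,Y_i\rangle^2$ after the $\ell m$ largest have been removed. When $\ell m\ge n$, put $q_m(u)=0$.

Up to normalization, this is the trimmed mean of Oliveira and Rico [18]. The next lemma is a weighted form of their bound. We prove it for completeness, by the PAC-Bayesian method of [1, 4, 20].

**Lemma B.1.** *There is a numerical constant $C_0\ge1$ with the following property. Assume (3.1), let $m\ge\eta n$, and let $K$ be a deterministic, bounded, positive and invertible operator. With probability at least $1-4e^{-m}$, for all $u\in\mathcal H$,*
$$|q_m(u)-\langle u,Gu\rangle|\le C_0\sqrt{\frac{\kappa m}n}\Big(\langle u,Gu\rangle+\frac{\mathbf{Tr}(GK)}m\langle u,K^{-1}u\rangle\Big).$$

*Proof.* The case $G=0$ is immediate. Otherwise put $\Gamma=K^{1/2}GK^{1/2}$ and $\tau=\mathbf{Tr}(\Gamma)/m$. Apply $(\Gamma+\tau)^{-1/2}K^{1/2}$ to the data and $(\Gamma+\tau)^{1/2}K^{-1/2}$ to $u$. This preserves the scalar products $\langle u,Y_i\rangle$ and condition (3.1). By homogeneity, it is then enough to prove the bound $C_0\sqrt{\kappa m/n}$ when $\|G\|_\infty\le1$, $\mathbf{Tr}(G)\le m$ and $\|u\|\le1$.

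We first show that, for fixed $R>0$, with probability at least $1-2e^{-m}$,
$$\sup_{\|u\|\le1}\Big|\frac1n\sum_{i=1}^n\min\{\langle u,X_i\rangle^2,R\}-\langle u,Gu\rangle\Big|\le C\Big(\frac\kappa R+\frac{Rm}n\Big).\tag{B.1}$$
We may assume that $\dim\mathcal H<\infty$. Indeed, along an exhausting sequence of finite-dimensional projections, the bound then holds infinitely often with at least the same probability, and it passes to the limit for each $u$.

Let $\rho_u$ be the law of two independent $\mathcal N(u,m^{-1}\mathrm{Id})$ vectors $\zeta,\zeta'$. Its Kullback divergence from $\rho_0$ is at most $m$. For $x\in\mathcal H$, put $W=W_x=\langle\zeta,x\rangle\langle\zeta',x\rangle/R$. Then
$$\rho_u(W)=\frac{\langle u,x\rangle^2}R,\qquad s^2:=\rho_u(W^2)=\frac{(\langle u,x\rangle^2+\|x\|^2/m)^2}{R^2},\qquad\rho_u(W^4)\le9s^4.$$
The Paley–Zygmund inequality gives $\rho_u(W^2\ge s^2/2)\ge1/36$. Let $T(t)=\max\{-1,\min\{1,t\}\}$. As $|T(t)-t|\le t^2/4$,
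$$\big|T(\rho_u(W))-\rho_u(T(W))\big|\le\min\{2,s^2/2\}\le72\,\rho_u\big(T(W)^2\big).$$
Thus $\pm T(\rho_u(W))\le\rho_u(T_\pm(W))$, where $T_\pm=\pm T+72T^2$.

The functions $T_\pm$ are bounded and equal $\pm t+72t^2$ on $[-1,1]$. Hence $e^{T_\pm(t)}\le1\pm t+Ct^2$ on $\mathbb R$. By the Donsker–Varadhan formula and Markov's inequality, for each sign, with probability at least $1-e^{-m}$, for all $\|u\|\le1$,
$$\sum_i\rho_u\big(T_\pm(W_{X_i})\big)\le n\rho_u\big(\log\mathbb E\,e^{T_\pm(W_X)}\big)+2m\le\pm\frac{n\langle u,Gu\rangle}R+\frac{Cn\kappa}{R^2}+2m.$$
Here we used (3.1) and its consequence $\mathbb E(\|X\|^4)\le\kappa\,\mathbf{Tr}(G)^2$. Multiplying by $R/n$ proves (B.1).

Now take $R=\sqrt{\kappa n/m}$, and put $\Psi(t)=\frac1n\sum_i\min\{\langle u,Y_i\rangle^2,t\}$. The corruption changes $\Psi(t)$ by at most $tm/n$. By (B.1), with probability at least $1-4e^{-m}$, for all $\|u\|\le1$,
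$$|\Psi(t)-\langle u,Gu\rangle|\le C_2Rm/n,\qquad t\in\{R,2R\},$$
where $C_2$ is numerical. Choose $\ell=\lceil2C_2\rceil$. Ordering the numbers $\langle u,Y_i\rangle^2$ shows that
$$q_m(u)=\max_{t\ge0}\big\{\Psi(t)-\ell mt/n\big\}.$$
The function in braces is concave, and its value at $2R$ does not exceed its value at $R$. Its maximum is therefore reached on $[0,2R]$, so that
$$\Psi(R)-\ell Rm/n\le q_m(u)\le\Psi(2R).$$
Since $Rm/n=\sqrt{\kappa m/n}$, the lemma holds with $C_0=C_2+\ell$. □
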